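# A Convex Scoring Metric for Pseudo-Independent Models, and When It Is Exact

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring metric trades the fit of a model against its number of parameters. For *pseudo-independent* (PI) models, parameter counts are known, but the fit is the maximum of a non-concave likelihood. We show that computing it is NP-hard, already for the full PI model over $n$ binary variables with $n$ part of the input. We then introduce a convex substitute. For discrete models defined by mutual independence within prescribed subsets, it is computable in polynomial time, and its error per case is bounded independently of the data and the space cardinalities. It is exact for all data if and only if the maximal subsets form a junction tree. The same condition characterizes uniqueness of the maximum likelihood estimate for all positive data. For belief networks with embedded independence statements, the convex program returns the exact estimate throughout a neighborhood of a positive member if and only if that member is a regular point. For decomposable networks with PI submodels inside cliques, every positive member is regular, and we give a polynomial sample bound.

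## 1 Introduction

In a PI model, a set of variables is collectively dependent although some of its subsets are marginally independent. Such models defeat single-link search for belief networks [17]. Xiang, Lee and Cercone [16] proposed to learn them with a metric that charges a PI model only for the parameters it really has. They counted these parameters for full PI models and for partial PI models with one multi-variable block. Their stated goal was to learn networks with embedded PI submodels. The counts have since been extended [10, 9, 3].

A parameter count is one half of a metric. The other half is the maximum likelihood under the constraints that removed the parameters. For an ordinary belief network it has a closed form, and the hardness of learning lies in the search over structures [4]. Much less is known under marginal independence. Drton and Richardson [7] fit bidirected graph models by a local method and raise the question of uniqueness of the estimate. Boege, Petrović and Sturmfels [3] study a class that contains the full and partial PI models. They find global maxima of small instances by computing all complex critical points. One model over five binary variables already has 14693 of them.

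In this work we replace each equation "marginal = product" by the inequality "marginal ≤ product", and let probabilities sum to less than one. The resulting problem is convex in the logarithms of its unknowns. For complete discrete data we prove the following.

1. In the class of [3], the convex program gives the exact fit for all data if and only if the maximal independent subsets form a junction tree. This is also equivalent to uniqueness of the estimate for all positive data (Theorem 7). For the other models of the class, the error per case has a bound that depends only on the subsets (Theorem 8).
2. No polynomial-time metric is exact for all full PI models unless P = NP. This holds even for binary variables, where the model has only $n+1$ parameters (Theorem 9).
3. For any belief network with additional marginal or conditional independence statements, we characterize the positive members near which the program returns the exact estimate. They are those at which counting independent linearized constraints gives the right number of parameters (Theorem 14). This holds at every positive member of a decomposable network whose additional statements are marginal and lie inside cliques (Theorem 15).

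Several ingredients come from earlier work. Our program is a geometric program, and such programs have been used for other multinomial estimation problems [12]. The completion step in Theorem 7 is Vorob'ev's [15]. The closest analogues of our local results are the exactness of semidefinite relaxations under small noise [5] and the concavity, with high probability, of Gaussian covariance likelihoods on a region containing the estimate [18]. To our knowledge, the relaxation of independence models used here, the two characterizations and the hardness result are new.

## 2 Background

Let $V=\{X_1,\dots,X_n\}$, where $X_i$ has $D_i\ge2$ values. A *table* $Q$ assigns a number to each configuration $x$ of $V$. Its marginal over $A\subseteq V$ is $Q_A$. A data set is a list of $N$ configurations, called *cases*, with empirical distribution $u$. It is *positive* if every configuration occurs. For $Q\ge0$ let

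$$L(Q)=\sum_x u(x)\ln Q(x),$$

where terms with $u(x)=0$ are omitted. We write $L_u$ when $u$ must be shown. The *fit* of a closed set $M$ of distributions is $L(M)=\max_{P\in M}L(P)$, and a maximizer is an *estimate*. If $M$ has $\omega$ parameters, its description length (BIC) score is

$$N\,L(M)-\tfrac{\omega}{2}\ln N. \tag{1}$$

**Definition 1 (Pattern)** *A pattern $\Gamma$ is a family of subsets of $V$ that contains all singletons and is closed under taking subsets. Its maximal members are its facets. The model $M(\Gamma)$ consists of the distributions under which the variables in each member of $\Gamma$ are mutually independent.*

The pattern of a *full* PI model consists of all proper subsets of $V$, where $n\ge3$. For a *partial* PI model, $V$ is partitioned into blocks, and the pattern consists of the sets with at most one variable from each block. The definitions in [16] also demand collective dependence. We omit this demand so that maxima are attained.

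Suppose that all variables take values $\pm1$, and let $\chi(x)=\prod_i x_i$. In a full PI model, the mean of the product of any proper subset of variables is the product of their means $a_i$. Hence the model consists of the nonnegative tables

$$P(x)=2^{-n}\Big[\prod_i(1+a_ix_i)+c\,\chi(x)\Big]. \tag{2}$$

These are the $n+1$ parameters counted in [16]. Collective dependence says that $c\ne0$. Such members are dense, so omitting the demand does not change the fit.

**Definition 2 (Acyclic pattern)** *A pattern is acyclic if its facets can be ordered as $A_1,\dots,A_m$ so that, for $j\ge2$, the set $S_j=A_j\cap(A_1\cup\dots\cup A_{j-1})$ lies in an earlier facet.*

Equivalently, the facets form a junction tree, with empty separators allowed.

**Proposition 3 (Obstructions)** *If $\Gamma$ is not acyclic, then for some $W\subseteq V$ the nonempty members of $\Gamma$ inside $W$ are either*

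*(i) all nonempty proper subsets of $W$, with $|W|\ge3$, or*

*(ii) the vertices and edges of a cycle through $W$, with $|W|\ge4$.*

Proof: Consider the graph of two-element members. A pattern is acyclic if and only if every complete set of this graph is a member and the graph is chordal [2]. A minimal complete non-member gives (i). A chordless cycle gives (ii). □

## 3 Why Relax the Likelihood?

The fit in (1) cannot be replaced by the unconstrained fit $L(u)$. A PI model would then beat the general model on every data set, having the same fit and fewer parameters.

The constrained fit, however, is awkward even in the smallest example. Take three binary variables and the two cases $(1,1,1)$ and $(-1,-1,-1)$. Reversing all signs preserves the data. The only member of (2) with this symmetry is uniform, and it gives each case probability $1/8$. For small $t\neq0$, the member with $a_1=a_2=t$, $a_3=0$ and $c=-2t$ gives each case probability $(1+t^2)/8$. Thus no estimate is symmetric, and there are at least two.

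**Definition 4 (Convex fit)** *The convex fit $\tilde L(\Gamma)$ is the maximum of $L(Q)$ over nonnegative tables $Q$ and nonnegative vectors $p_1,\dots,p_n$ such that*

$$\sum_{x_i}p_i(x_i)\le1\ \text{ for all } i,\qquad Q_A(x_A)\le\prod_{X_i\in A}p_i(x_i)\ \text{ for all facets } A \text{ and all } x_A. \tag{3}$$

*The convex score is (1) with $\tilde L$ in place of the fit.*

By summation, the second inequality holds for every $A\in\Gamma$. Raising entries of $p_i$ preserves it, so we may always assume that each $p_i$ sums to one.

**Proposition 5 (Convex fit properties)**

*(i) $\tilde L(\Gamma)\ge L(M(\Gamma))$.*

*(ii) Given the cases and the facets, a feasible solution with value within $\epsilon$ of $\tilde L(\Gamma)$ can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

*(iii) All optimal tables $Q$ agree on the observed configurations.*

Proof: (i) Every member of $M(\Gamma)$ is feasible together with its own marginals.

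(ii) Set $Q$ and $p_i$ to zero at unobserved configurations and values. At most $N$ constraints per facet remain. In the logarithms of the remaining unknowns the objective is linear. Each constraint bounds the logarithm of a sum of exponentials by a linear function, so it is convex.

Let $H=\sum_i\ln D_i$. The uniform distribution shows that the optimum is at least $-H$. Since $Q\le1$, every remaining unknown is then at least $e^{-NH}$ at an optimum. Taking the $p_i$ small, and $Q$ smaller still, gives a feasible unit ball in logarithmic coordinates. This ball and an optimum lie in a box of polynomial side length, so the ellipsoid method applies [8].

(iii) Let $(Q,p)$ and $(Q',p')$ be optimal, with all $p_i$ and $p_i'$ summing to one. Put

$$Q''=\sqrt{QQ'},\qquad s_i=\sum_{x_i}\sqrt{p_i(x_i)p_i'(x_i)}\in(0,1],\qquad p_i''=\sqrt{p_ip_i'}\,/s_i.$$

By the Cauchy–Schwarz inequality,

$$Q''_A\le\sqrt{Q_AQ'_A}\le\prod_{X_i\in A}\sqrt{p_ip'_i}\le\prod_{X_i\in A}p''_i. \tag{4}$$

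So $(Q'',p'')$ is feasible, and it is optimal. Let $x$ be observed. Since $Q''(x)$ cannot be raised, all of (4) holds with equality at $x_A$ for some facet $A$.

The last equality forces $s_i=1$, hence $p_i=p_i'$, for $X_i\in A$. The middle one then gives $Q_A(x_A)=Q'_A(x_A)$. The first makes $Q$ and $Q'$ proportional on the configurations extending $x_A$. Hence $Q(x)=Q'(x)$. □

## 4 Scoring of General Patterns

Consider again the two cases of Section 3, now with facets $\{X_1,X_2\}$ and $\{X_2,X_3\}$. The optimum of (3) has uniform $p_i$ and puts $1/4$ on each case. Half of the probability is missing. We can supply it by putting $1/4$ on each of $(1,-1,1)$ and $(-1,1,-1)$, and the result belongs to the model.

Now add the facet $\{X_1,X_3\}$. The optimum of (3) is unchanged. But the missing half must now lie on configurations in which all three pairs disagree, and there are none. We show that this example reflects the general situation.

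**Lemma 6 (Broken symmetry)** *Let the variables of $W$ take values $\pm1$, with a pattern of type (i) or (ii) in Proposition 3. There are a data set $v$ and a group $G$ of sign changes preserving $v$ such that no $G$-invariant member of the model is an estimate.*

Proof: Number the variables $1,\dots,w$.

*Type (i).* Let $G=\{x: x_1=x_2=x_3x_4\cdots x_w\}$, acting by coordinatewise multiplication, and let $v$ be uniform on $G$. On $G$ we have $\chi(x)=x_1$, and each coordinate takes the value $-1$ somewhere. Hence an invariant member of (2) has $a=0$ and $c=0$, so it is uniform. For small $t\ne0$, take $a_1=a_2=t$, all other $a_i=0$, and $c=-2t$. Each $x\in G$ receives probability

$$2^{-w}\big[(1+tx_1)^2-2tx_1\big]=2^{-w}(1+t^2)>2^{-w}.$$

*Type (ii).* Let edge $j$ join variables $j$ and $j+1$, cyclically. Call edge $j<w$ *broken* if its ends differ, and edge $w$ broken if its ends agree. The number $b(x)$ of broken edges is odd. Each odd set of edges is the broken set of exactly two configurations $\pm x$.

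Let $b^*$ be the largest odd number not exceeding $w$. Let $v$ be uniform on $U=\{x:b(x)=b^*\}$, and let $G$ be generated by the reversal of all signs.

An invariant member $P$ has uniform marginals, so it breaks each edge with probability $1/2$. Since $b\ge1$,

$$P(U)\le s:=\frac{w/2-1}{b^*-1}\in(0,1).$$

By Jensen's inequality, $L_v(P)\le\ln(s/|U|)$.

We construct a better member with means $a=(t,-t,0,\dots,0)$. Given these means, membership says that edge 1 is broken with probability $\beta_1=(1+t^2)/2$, and every other edge with probability $\beta_j=1/2$. Spread mass

$$s'=\frac{w/2+t^2/2-1}{b^*-1}$$

uniformly over $U$. Let $z^j$ have its first $j$ coordinates equal to $1$ and the rest equal to $-1$. Only edge $j$ is broken in $\pm z^j$. The vectors $z^1,\dots,z^w$ form a basis, so $a=\sum_jd_jz^j$ with $d_j=O(t)$.

Give $z^j$ and $-z^j$ masses with sum $\beta_j-s'b^*/w$ and difference $d_j$. The total mass is then one, the means are $a$, and edge $j$ is broken with probability $\beta_j$. At $t=0$ the masses on $\pm z^j$ equal $(1-s)/(2w)$, so they are positive for small $t$. For small $t\ne0$ we obtain a member with $L_v=\ln(s'/|U|)>\ln(s/|U|)$. □

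**Theorem 7 (Acyclic patterns)** *For any pattern $\Gamma$ and any cardinalities $D_i\ge2$, the following are equivalent.*

*(a) $\Gamma$ is acyclic.*

*(b) $\tilde L(\Gamma)=L(M(\Gamma))$ for every data set.*

*(c) Every positive data set has exactly one estimate in $M(\Gamma)$.*

Condition (c) does not mention the relaxation. The theorem therefore says that the convex fit is always exact for precisely those patterns whose likelihood never has competing global maxima on positive data.

Proof: (a) ⇒ (b). Let $(Q,p)$ be feasible with each $p_i$ summing to one, and let $\mu=\prod_ip_i$. The signed table $r=\mu-Q$ has a nonnegative marginal on every member of $\Gamma$. Following [15], define

$$R=r_{A_1}\prod_{j\ge2}\frac{r_{A_j}}{r_{S_j}},$$

where $0/0=0$. Since $S_j$ lies in an earlier facet, induction on $j$ shows that $R_{A_j}=r_{A_j}$ for all $j$. Thus $P=Q+R$ has the same facet marginals as $\mu$, and so belongs to $M(\Gamma)$. As $R\ge0$, we have $L(P)\ge L(Q)$.

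(b) ⇒ (c). Under (b), every estimate is optimal for (3). Apply Proposition 5(iii).

(c) ⇒ (a). Assume (c), and suppose that $\Gamma$ is not acyclic. Take $W$ from Proposition 3 and $v,G$ from Lemma 6. Name two values of each variable in $W$ as $\pm1$, and fix one value of every other variable. Then $v$ is a distribution over $V$, and $G$ acts on all configurations by exchanging named values.

For rational $\epsilon\in(0,1)$, let $u_\epsilon$ be the mixture of $v$ and the uniform distribution with weights $1-\epsilon$ and $\epsilon$. Its estimate $P_\epsilon$ is unique and therefore $G$-invariant. Let $P$ be a limit point of $P_\epsilon$ as $\epsilon\to0$. Every positive $P'\in M(\Gamma)$ satisfies

$$(1-\epsilon)L_v(P_\epsilon)\ge L_{u_\epsilon}(P_\epsilon)\ge L_{u_\epsilon}(P'),$$

so $L_v(P)\ge L_v(P')$.

Passing each variable through its own independent random channel preserves $M(\Gamma)$. In particular, adding slight noise shows that positive members are dense. Hence $P$ is an invariant estimate for $v$.

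Now replace every unnamed value of a variable in $W$ by a fair sign, and set the variables outside $W$ to their fixed values. This preserves membership and invariance, and lowers no probability in the support of $v$. Every member of the binary model over $W$ extends by constants to a member of $M(\Gamma)$. We have therefore found an invariant estimate in that binary model, contrary to Lemma 6. □

As an example, consider partial PI models. If only one block has several variables, all facets meet in the same set, and the pattern is acyclic. If two blocks have several variables, two variables from each give a cycle of type (ii). The subclass parameterized in [16] is thus exactly the subclass of partial PI models that satisfies (b) and (c). Other acyclic examples are pairwise independence along any forest, and independence within every window of $k$ consecutive variables.

For other patterns we can still complete a fixed fraction of $Q$. The correction below resembles the one used for almost $k$-wise independence in [1].

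**Theorem 8 (Error bound)** *For $A\in\Gamma$ let $c_A=\sum_{B\in\Gamma,\,B\supseteq A}(-1)^{|B\setminus A|}$, and let $\kappa=\sum_{A\in\Gamma}\max(c_A,0)$. For all cardinalities and all data,*

$$0\le\tilde L(\Gamma)-L(M(\Gamma))\le\ln\kappa.$$

Proof: Take an optimal $(Q,p)$ with each $p_i$ summing to one, and let $\mu=\prod_ip_i$. Put $T_A=Q_A\prod_{X_i\notin A}p_i$, so that $0\le T_A\le\mu$ for $A\in\Gamma$. Let

$$T=\sum_{A\in\Gamma}c_AT_A=\sum_{B\in\Gamma}\ \sum_{A\subseteq B}(-1)^{|B\setminus A|}T_A.$$

Then $T\le\kappa\mu$, and $\kappa\ge\sum_Ac_A=1$.

Take the marginal over $C\in\Gamma$. If $B\not\subseteq C$, the terms of the inner sum cancel in pairs. The inner sums for $B\subseteq C$ add up to $T_C$ by Möbius inversion. So $T$ and $Q$ have the same marginal over $C$.

Hence $P=\mu+(Q-T)/\kappa$ has the same facet marginals as $\mu$, and $P\ge Q/\kappa$. It is a member with $L(P)\ge L(Q)-\ln\kappa$. □

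For a full PI model, $\kappa=2^{n-1}$. With three variables the error is at most two bits per case, however large their spaces are.

## 5 Scoring of Full PI Models

A full PI pattern is never acyclic. One might hope that its few parameters make an exact score easy to obtain by other means. This is not so.

**Theorem 9 (Full PI hardness)** *Given a list of $N$ cases over $n$ binary variables, it is NP-hard to compute the fit of the full PI model within additive error $n^{-5}$. For every fixed $\epsilon>0$, it is NP-hard to compute the score (1) within additive error $N^{1-\epsilon}$.*

The idea is to use data that force $c$ in (2) close to 1. Nonnegativity then confines the means, essentially, to a small $\ell_1$ ball. On this ball the likelihood is nearly a quadratic form, whose maximum reveals the clique number of a graph.

Proof: Take a graph with $k$ vertices, $q\ge1$ edges and largest clique size $\alpha$. Add isolated vertices until their total number $h$ is the least odd integer at least $k^5$. Let $B$ be the adjacency matrix and $J$ the all-ones matrix. Give each vertex a group of six variables, so that $n=6h$, and put $\rho=n^{-2}$. We assume that $k$ is large. All $O(\cdot)$ constants are absolute.

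*The data.* Draw $s\in\{\pm1\}^h$ as follows. With probability $1/3$, take all ones. Otherwise draw pairwise independent fair signs from the standard sample space of size at most $2h$, choose a uniformly random edge $\{i,j\}$ with $i<j$, and overwrite $s_j$ by $s_i$. Then

$$E[ss^{\mathsf T}]=\tfrac13J+\tfrac23(I+B/q).$$

Copy $s_i$ to all six variables of group $i$. This gives a configuration $\xi$ with $\chi(\xi)=1$. Let $y$ be a fixed configuration with three values $1$ and three values $-1$ in each group. Since $h$ is odd, $\chi(y)=-1$.

Let $u$ be the distribution that gives $\pm\xi$ with probability $1-\rho$ and $\pm y$ with probability $\rho$, the sign being fair. Its probabilities have a common denominator polynomial in $n$. So it is the empirical distribution of a list constructible in polynomial time.

*The quadratic form.* For $\lambda\in\mathbb R^n$ put

$$\Phi(\lambda)=\tfrac18E(\lambda\cdot\xi)^2-\tfrac12\|\lambda\|_2^2.$$

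Let $z$ be the vector of group sums of $\lambda$. Since $\|\lambda\|_2^2\ge\|z\|_2^2/6$, we have $\Phi(\lambda)\le z^{\mathsf T}(J+2B/q)z/24$, with equality when $\lambda$ is constant on groups.

The Motzkin–Straus theorem [13] states that the maximum of $z^{\mathsf T}Bz$ over probability vectors is $1-1/\alpha$. Hence

$$\Phi(\lambda)\le\phi\,\|\lambda\|_1^2,\qquad \phi=\frac1{24}\Big(1+\frac2q\Big(1-\frac1\alpha\Big)\Big). \tag{5}$$

Equality holds when $\lambda$ is constant on the variables of a largest clique and zero elsewhere.

*The likelihood.* If some $a_i=\pm1$ in (2), then $c=0$ and some case has probability zero. We may therefore write $a_i=\tanh\lambda_i$ and

$$2^nP(x)=Z\,(e^{\lambda\cdot x}+\gamma\chi(x)),\qquad Z=\prod_i(\cosh\lambda_i)^{-1}\le1.$$

As $n$ is even, $\chi(-x)=\chi(x)$, and nonnegativity gives $|\gamma|\le1$. Pairing each case with its negative, we find that $\ell=L(P)+n\ln2$ equals

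$$\ln Z+\tfrac{1-\rho}2E\ln\big(1+\gamma^2+2\gamma\cosh(\lambda\cdot\xi)\big)+\tfrac\rho2\ln\big(1+\gamma^2-2\gamma\cosh(\lambda\cdot y)\big). \tag{6}$$

At $\lambda=0$ and $\gamma=1-2\rho$, its value is $\ell_0=(1-\rho)\ln(2-2\rho)+\rho\ln(2\rho)$, which tends to $\ln2$. We claim that

$$\max\ell=\ell_0+4\rho^2\big(\phi+O(1/n)\big). \tag{7}$$

*Lower bound.* Take $\gamma=1-2\rho$. Let $\lambda$ be constant on the variables of a largest clique and zero elsewhere, with $\|\lambda\|_1=2\rho$. This is feasible because $e^{-2\rho}\ge\gamma$. Also $\lambda\cdot y=0$. Expanding (6) gives

$$\ell=\ell_0+\Phi(\lambda)+O(\rho^3)=\ell_0+4\rho^2\phi+O(\rho^3).$$

*Upper bound.* Consider a maximizer, so that $\ell\ge\ell_0$. If $\gamma<0$, the average of $\ln(2^nP)$ over each pair $\pm\xi$ is at most zero. Then $\ell\le\rho n\ln2<\ell_0$, a contradiction. If $\gamma=1$, the last term of (6) is not finite. So $0\le\gamma<1$.

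Let $\nu=\max\{\lambda\cdot x:\chi(x)=-1\}\ge0$ and $\tau=\min_i|\lambda_i|$. Nonnegativity gives $\gamma\le e^{-\nu}$, hence $2\gamma\cosh\nu\le1+\gamma^2$. Take the sign vector of $\lambda$ and, if its parity is wrong, reverse a coordinate of least $|\lambda_i|$. This shows that

$$\|\lambda\|_1\le\nu+2\tau,\qquad\text{and so}\qquad\|\lambda\|_1\le\frac{n\nu}{n-2}. \tag{8}$$

It follows that $1+\gamma^2+2\gamma\cosh(\lambda\cdot\xi)\le e^{2\tau}(2+2\gamma^2)$. The last term of (6) is at most zero. Therefore

$$\ell\le\tau-n\ln\cosh\tau+\tfrac12\ln(2+2\gamma^2)\le\tfrac2n+\tfrac12\ln(2+2\gamma^2).$$

For large $n$ this forces $\gamma=1-2g$ with $0<g\le1/20$. By (8), $\|\lambda\|_1\le3g$.

For every real $t$,

$$1+\gamma^2+2\gamma\cosh t\le(1+\gamma)^2\cosh^2(t/2)\le(1+\gamma)^2e^{t^2/4},$$

and $1+\gamma^2-2\gamma\cosh t\le(1-\gamma)^2$. Substituting in (6) gives

$$\ell\le\ell_0-d(\rho\|g)+\ln Z+\tfrac18E(\lambda\cdot\xi)^2, \tag{9}$$

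where $d(\rho\|g)$ is the relative entropy between two Bernoulli distributions. In particular $d(\rho\|g)\le9g^2/8$.

If $g\ge\rho$, then $d(\rho\|g)\ge(g-\rho)^2/(2g)$, so $(1-\rho/g)^2\le9g/4$. With $g\le1/20$ this gives $g\le2\rho$. Using it again gives $g\le\rho(1+O(\sqrt\rho))$, which also holds if $g<\rho$. By (8), $\|\lambda\|_1\le2\rho(1+O(1/n))$. Finally $\ln Z=-\|\lambda\|_2^2/2+O(\rho^4)$, so (9) and (5) prove (7).

*Conclusion.* Different values of $\alpha$ give values of $4\rho^2\phi$ at least $n^{-4}/(3k^4)$ apart. The error in (7) is $O(n^{-5})$, and $n\ge6k^5$. So the fit within $n^{-5}$ determines $\alpha$.

For the last assertion, repeat the list until $N^{-\epsilon}\le n^{-5}$. This preserves $u$ and keeps the size polynomial. □

The hard data sets leave most configurations unobserved. When a stationary point reproduces every cell reasonably well, the convex program certifies it.

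**Proposition 10 (Full PI certificate)** *Let $P$ be a positive stationary point of $L$ on a full PI model with any cardinalities. If $|u(x)/P(x)-1|\le1/(2^n-1)$ for all $x$, then $P$ is optimal for (3) and is the unique estimate.*

Proof: Let $f=u/P$. Let $\mu$ be the product of the marginals $p_i$ of $P$, and let $E_i$ average out $X_i$ under $p_i$.

Adding to $P$ a small multiple of $\mu\cdot\prod_i(I-E_i)f$ stays in the model. Stationarity therefore gives $\prod_i(I-E_i)f=0$. Varying $p_j$ slightly with $P-\mu$ fixed also stays in the model, so $E_\mu[f\mid X_j]$ is constant. By telescoping, $f=\sum_if_i$, where

$$f_i=\frac{2^{i-1}}{2^n-1}+E_i\prod_{j<i}(I-E_j)(f-1).$$

Each $f_i$ is nonnegative by the hypothesis, and does not depend on $X_i$.

Use $f_i$ as the multipliers of the constraints for the facet $V\setminus\{X_i\}$. All constraints of (3) hold with equality at $(P,p)$. The Karush–Kuhn–Tucker condition for $Q$ is $u/P=\sum_if_i$. The condition for $p_j$ asks that $\sum_{i\ne j}E_\mu[f_i\mid X_j]$ be a nonnegative constant. It holds because this sum equals $E_\mu[f\mid X_j]-E_\mu f_j$.

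These conditions carry over to the convex logarithmic form, so $P$ is optimal. Uniqueness follows from Proposition 5(iii). □

## 6 Scoring of Embedded PI Models

We now combine independence statements with a network. Partition $V$ into nonempty sets $R_1,\dots,R_m$, and choose $S_j\subseteq R_1\cup\dots\cup R_{j-1}$. For nonnegative tables $\theta_j$ put

$$Q_\theta(x)=\prod_{j=1}^m\theta_j(x_{R_j}\mid x_{S_j}),\qquad L(\theta)=L(Q_\theta).$$

A *row* of $\theta_j$ consists of the entries with a given $x_{S_j}$. We call $\theta$ *normalized* if every row sums to one. Singleton sets $R_j$ give a Bayesian network. If each $S_j$ with $j\ge2$ lies in an earlier set $C_i=R_i\cup S_i$, the network is *decomposable*, and we call the $C_j$ its cliques. The case $m=1$ places no restriction on the distribution.

A *statement* $(A_1,\dots,A_h\mid C)$, over disjoint sets, asserts that $A_1,\dots,A_h$ are mutually independent given $C$. It is *marginal* if $C=\emptyset$. Given a list of statements, let $M$ be the set of normalized $\theta$ for which $Q_\theta$ satisfies them all. An embedded PI submodel contributes one marginal statement per facet.

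**Definition 11 (Embedded convex fit)** *Introduce nonnegative tables $t_C(x_C)$ and $t_{A|C}(x_A\mid x_C)$ for the sets that occur in the statements. The convex fit $\tilde L$ is the maximum of $L(\theta)$ when every row of $\theta$ and $t$ sums to at most one and every statement satisfies*

$$(Q_\theta)_{A_1\cup\dots\cup A_h\cup C}\le t_C\prod_{l=1}^h t_{A_l|C}. \tag{10}$$

*The program is tight at $u$ if every optimal $\theta$ belongs to $M$.*

The left side of (10) is a sum of products of unknowns, so the program is again convex in logarithms. Every member of $M$ is feasible. If the program is tight, its optimal $\theta$ is the unique estimate. Indeed, the entrywise geometric mean of two optimal solutions is feasible and optimal, and its $\theta$ is normalized only if the two $\theta$ agree.

The *deficit* of a feasible $\theta$ is the sum, over its rows, of one minus the row sum. Let $\bar\theta$ be obtained by adding the missing amount of each row to one of its entries.

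**Lemma 12 (Small deficit)** *Let $\theta$ be feasible with deficit $\epsilon$. For each statement there is a distribution $T$ over its variables that satisfies it and that differs from the marginal of $Q_{\bar\theta}$ by at most $\epsilon$ on every event.*

Proof: Summing out $R_m,\dots,R_1$ in turn shows that $Q_\theta$ has mass at least $1-\epsilon$. Raise the tables $t$ until they are normalized, and let $T$ be the right side of (10). Both $T$ and the marginal of $Q_{\bar\theta}$ are distributions that dominate the marginal of $Q_\theta$. □

In particular, an optimum with zero deficit is a certified global estimate.

The next lemma is an exact penalty argument in the sense of [6]. A deficit costs likelihood at first order, while a small move near the data costs much less. Let $\hat\theta$ be the empirical conditional tables. Let $\Delta=L(\hat\theta)-L(M)$ be the loss of fit caused by the statements.

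**Lemma 13 (Repair)** *Suppose that $u$ gives every configuration of every $R_j\cup S_j$ probability at least $\delta$, and that $\Delta<\delta/4$. Let $\theta$ be optimal, with deficit $\epsilon$.*

*(i) We have $\epsilon\le\Delta/\delta$, and $|\theta/\hat\theta-1|\le2\sqrt{\Delta/\delta}$ in every entry.*

*(ii) Suppose that some $\theta'\in M$ differs from $\theta$ by at most $K\epsilon$ in every entry, where $K\ge1$, and that $\Delta\le\delta^5/(100m^2K^2)$. Then $\theta\in M$.*

Proof: Let $w_r\ge\delta$ be the empirical probability of the conditioning configuration of row $r$, and let $\epsilon_r$ be the deficit of that row. Put $\psi(s)=s-1-\ln s\ge0$. Then

$$L(\hat\theta)-L(\theta)=\Psi(\theta)+\sum_rw_r\epsilon_r,\qquad \Psi(\theta)=\sum_{r,a}w_r\hat\theta_{ra}\,\psi(\theta_{ra}/\hat\theta_{ra}). \tag{11}$$

The left side is at most $\Delta$. Each weight $w_r\hat\theta_{ra}$ is at least $\delta$, and $\psi(s)\ge\frac14\min\{(s-1)^2,1\}$. This proves (i).

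For (ii), the ratios $\theta/\hat\theta$ and $\theta'/\hat\theta$ differ by at most $K\epsilon/\delta$. Both lie within

$$\eta=2\sqrt{\Delta/\delta}+K\Delta/\delta^2<\frac{\delta^2}{2mK}$$

of one, and $|\psi'|\le2\eta$ on that interval. The weights in $\Psi$ sum to $m$. Hence $\Psi(\theta')-\Psi(\theta)\le2m\eta K\epsilon/\delta$.

On the other hand, optimality of $\theta$ and (11) give $\Psi(\theta')-\Psi(\theta)\ge\delta\epsilon$. The two bounds are compatible only if $\epsilon=0$, and then $\theta=\theta'$. □

For positive normalized $\theta$, write $P=Q_\theta$ and let $F(\theta)$ list the differences

$$P(x_{A_1},\dots,x_{A_h},x_C)-P(x_C)\prod_lP(x_{A_l}\mid x_C)$$

over all statements and configurations. Let $\omega_0$ be the number of free parameters of the network alone. Call a positive $\theta^\circ\in M$ *regular* if the dimension of the semialgebraic set $M$ at $\theta^\circ$ equals $\omega_0$ minus the rank of the Jacobian of $F$ there. At such a point each independent linearized constraint removes one parameter, as in the cell elimination of [16].

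For example, take the binary network $X\to Y\to Z$ with the statement that $X$ and $Z$ are independent. Their covariance is a positive multiple of $ab$, where $a$ and $b$ are the regression coefficients of the two links. A point with $a=b=0$ is not regular: the Jacobian vanishes, although the statement removes a parameter.

**Theorem 14 (Regular points)** *For any network, any list of statements and any positive $\theta^\circ\in M$, the following are equivalent.*

*(a) $\theta^\circ$ is regular.*

*(b) For some $K$, all normalized $\theta$ near $\theta^\circ$ satisfy $\operatorname{dist}(\theta,M)\le K\|F(\theta)\|$.*

*(c) The program is tight at every distribution $u$ near $P^\circ=Q_{\theta^\circ}$.*

The equivalence of (a) and (b) is standard, and we include its short proof. The step from (c) to (b) adapts a fixed point argument from the theory of Chebyshev sets [14].

Proof: Let $r$ be the rank of the Jacobian, and choose $r$ components of $F$ with independent gradients. Near $\theta^\circ$ they define a connected analytic manifold $M'$ of dimension $\omega_0-r$, which locally contains $M$.

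(a) ⇒ (b). By (a), $M$ contains an open part of $M'$. Being analytic, $F$ then vanishes on $M'$, so $M=M'$ locally. The implicit function theorem gives the bound.

(b) ⇒ (a). The derivative of $F$ along $M'$ vanishes at $\theta^\circ$. Let $\theta\in M'$ be close enough to $\theta^\circ$, and let $\theta'$ be a nearest point of $M$. Then

$$\|F(\theta)\|=\|F(\theta)-F(\theta')\|\le\|\theta-\theta'\|/(2K).$$

With (b) this gives $\theta=\theta'$. So $M=M'$ locally.

(b) ⇒ (c). As $u\to P^\circ$, we have $\hat\theta\to\theta^\circ$ and $\Delta\le L(\hat\theta)-L(\theta^\circ)\to0$. By Lemma 13(i), every optimal $\theta$ is close to $\theta^\circ$ and has a small deficit $\epsilon$.

Each component of $F$ is a smooth function of a positive marginal, and it vanishes at the distribution $T$ of Lemma 12. Hence $\|F(\bar\theta)\|=O(\epsilon)$. By (b), some member of $M$ is within $O(\epsilon)$ of $\theta$, with a constant independent of $u$. Lemma 13(ii) applies once $u$ is close enough to $P^\circ$.

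(c) ⇒ (b). Fix $s>0$ so that every table of total mass one within $\ell_1$ distance $2s$ of $P^\circ$ is a positive distribution at which the program is tight. On this ball the estimated distribution $P^*(u)$ is unique and bounded away from zero. By compactness it is continuous in $u$.

Let $\theta\notin M$ be normalized and close to $\theta^\circ$, and put $P=Q_\theta$. Take the tables $t$ from $P$. For a constant $K_0$, multiplying $\theta_1$ by $\exp(-K_0\|F(\theta)\|)$ makes (10) hold, because its right sides are bounded away from zero. By tightness, every $u$ in the ball satisfies

$$L_u(P)-L_u(P^*(u))\le K_0\|F(\theta)\|. \tag{12}$$

Since $P\ne P^*(u)$, the map

$$u\mapsto P+s\,\frac{P-P^*(u)}{\|P-P^*(u)\|_1}$$

is continuous. It sends the ball of radius $s$ about $P$ into itself, so it has a fixed point $u$ by Brouwer's theorem. Write $P^*=P^*(u)$ and $d=\|P-P^*\|_1$. By Pinsker's inequality,

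$$L_u(P)-L_u(P^*)=\sum_xP\ln\frac P{P^*}+\frac sd\sum_x(P-P^*)\ln\frac P{P^*}\ge sd.$$

With (12), this gives $d\le K_0\|F(\theta)\|/s$. Near $P^\circ$ the conditional tables are Lipschitz functions of the joint distribution, and (b) follows. □

We finally treat decomposable networks, with bounds in terms of clique tables rather than the joint table. A marginal statement $(A_1,\dots,A_h\mid\emptyset)$ *splits* a set $S$ if $S\subseteq\bigcup_lA_l$ and $S$ meets at least two of the $A_l$. A nonempty subset of a clique is *unsplit* if no statement splits it.

**Theorem 15 (Embedded PI submodels)** *Let the network be decomposable with $m$ cliques, and let every statement be marginal and lie inside a clique.*

*(i) Suppose that $u$ gives every clique configuration probability at least $\delta>0$. Then the program can be solved within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. If $\Delta\le\delta^{11}/(20000\,m^2)$, it is tight.*

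*(ii) Suppose that the cases are drawn independently from a member of $M$ whose clique probabilities are all at least $2\delta$. If $N\ge20000\,m^3/(\beta\delta^{12})$, both conditions in (i) hold with probability at least $1-\beta$.*

*(iii) Every positive member is regular, and the number of parameters there is*

$$\omega=\sum_{S\ \mathrm{unsplit}}\ \prod_{X_i\in S}(D_i-1).$$

The count in (iii) applies the coordinates of [7, 3] and the connected sets of [11] clique by clique. We state it so that both terms of the score are available.

Proof: Fix a reference value of each variable. For a subset $S$ of a clique and a configuration $x_S$ without reference values, let $q(x_S)$ be its probability, with $q=1$ for the empty set. By inclusion–exclusion, these numbers are affine coordinates for consistent families of clique tables of mass one. Each cell of a clique table is a signed sum of at most as many $q$'s as the table has cells. Positive consistent families correspond to positive normalized $\theta$.

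A statement holds if and only if $q(x_S)=\prod_lq(x_{S\cap A_l})$ for all $S\subseteq\bigcup_lA_l$ and all such $x_S$. Split a subset $S$ of a clique repeatedly until only unsplit parts remain. No step separates the elements of an unsplit subset. The final parts are therefore the maximal unsplit subsets of $S$, whatever choices were made. Call this partition $\pi(S)$. All statements hold if and only if

$$q(x_S)=\prod_{U\in\pi(S)}q(x_U)\quad\text{for all } S \text{ and } x_S. \tag{13}$$

The unsplit coordinates are locally free and determine the others. This gives the count in (iii).

For (i), junction tree propagation evaluates the constraints and their gradients in polynomial time. Each clique table has at most $N$ cells, since all are observed. At an optimum every unknown is at least $e^{-mNH}$, with $H=\sum_i\ln D_i$. Taking all tables small, and $\theta_1$ smaller still, gives a feasible unit ball in logarithmic coordinates. The argument of Proposition 5(ii) now applies.

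For tightness, let $\theta$ be optimal with deficit $\epsilon$, and put $P=Q_{\bar\theta}$. Lemma 13(i) gives

$$P\ge\big(1-2\sqrt{\Delta/\delta}\big)^mQ_{\hat\theta}\ge Q_{\hat\theta}/2.$$

As $Q_{\hat\theta}$ has the clique marginals of $u$, every clique cell of $P$ is at least $\delta/2$.

By Lemma 12, a split into $h'\ge2$ nonempty parts holds for the coordinates of $P$ with error at most $(h'+1)\epsilon\le3(h'-1)\epsilon$. All factors lie in $[0,1]$, so (13) holds with error at most $3|S|\epsilon$.

Replace each $q(x_S)$ by the right side of (13). A clique table has at most $1/\delta$ cells, hence at most $1/(2\delta)$ variables. Each cell therefore changes by at most $3\epsilon/(2\delta^2)$. This is at most a fraction $\zeta=3\epsilon/\delta^3$ of its value, and $\zeta\le1/2$ by Lemma 13(i).

The new tables are positive and consistent and satisfy (13), so they define some $\theta'\in M$. Each conditional probability changes by at most $4\zeta$. Thus $\theta'$ differs from $\theta$ by at most $13\epsilon/\delta^3$ in every entry. Lemma 13(ii) with $K=13/\delta^3$ proves tightness.

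For a suitable $\delta$, the conditions of (i) hold near any positive member. Theorem 14 then gives the regularity in (iii).

For (ii), let $P^\circ=Q_{\theta^\circ}$ generate the data. Let $Y$ be the sum of $(u-P^\circ)^2/P^\circ$ over all cells of all clique marginals. Conditional relative entropy is at most joint relative entropy, which is at most the chi-square divergence. So

$$\Delta\le L(\hat\theta)-L(\theta^\circ)\le Y.$$

Also $E[Y]\le m/(\delta N)$. By Markov's inequality, $Y\le\delta^{11}/(20000\,m^2)$ with probability at least $1-\beta$. In that event $Y<\delta^2$, so every clique cell of $u$ is at least $\delta$. □

As an example, take one clique with cardinalities $(2,3,3,2,2)$ and blocks $\{X_1,X_2,X_3\}$, $\{X_4\}$, $\{X_5\}$. The unsplit sets are the singletons and the sets containing at least two of $X_1,X_2,X_3$. They contribute $7+48=55$ parameters, as found in [16]. By Theorem 7, the fit of this model is given by the convex program for every data set.

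**Corollary 16 (Model selection)** *Fix finitely many candidate models over $V$, each given by a network and statements. Let the cases be drawn independently from a positive $P^\circ$ that belongs to some candidate and is regular in every candidate containing it. Then, with probability tending to one as $N\to\infty$, the convex score and the exact score (1) select the same candidates.*

Proof: By Theorem 14, with probability tending to one the two scores coincide on all candidates containing $P^\circ$. Their fits converge to $L_{P^\circ}(P^\circ)$.

For any other candidate, the convex fit at $u=P^\circ$ is strictly smaller than this value. Otherwise some feasible $Q_\theta$ would equal $P^\circ$. Then $Q_{\bar\theta}=P^\circ$ as well, and (10) would hold with equality, which puts $P^\circ$ in the candidate.

Since $\ln Q_\theta\le0$, the inequality $u\ge(1-\eta)P^\circ$ implies $\tilde L_u\le(1-\eta)\tilde L_{P^\circ}$. So the gap persists near $P^\circ$. Both scores of such a candidate fall behind linearly in $N$, while the penalties are logarithmic. □

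By Theorem 15, the regularity assumption holds automatically when all candidates are decomposable networks with PI submodels inside cliques.

## 7 Conclusion

We have studied the term that a parameter count leaves open in the score of a PI model. It is NP-hard to compute for binary full PI models of unbounded order. A convex program computes it on all data exactly when the pattern is acyclic, and approximates it for every pattern. For networks with embedded submodels, the program returns the global estimate near precisely those positive members that are regular. For decomposable networks with marginal statements inside cliques, both terms of the metric sought in [16] are therefore available. When such a model generates the data, the fit is exact with high probability after a number of cases polynomial in the number of cliques and the reciprocal of the least clique probability.

The constants in Theorem 15 are crude, but they are not needed in use, since a zero deficit certifies the answer. We have not determined whether exact scoring is hard for one fixed cyclic pattern as the cardinalities grow. Nor do our results address the search over structures, which must be carried out on top of any metric.

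## References

[1] N. Alon, O. Goldreich, and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88:107–110, 2003.

[2] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *J. ACM*, 30:479–513, 1983.

[3] T. Boege, S. Petrović, and B. Sturmfels. Marginal independence models. In *Proc. Inter. Symposium on Symbolic and Algebraic Computation*, 2022. arXiv:2112.10287.

[4] D.M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*, pages 121–130. Springer, 1996.

[5] D. Cifuentes, S. Agarwal, P.A. Parrilo, and R.R. Thomas. On the local stability of semidefinite relaxations. *Mathematical Programming*, 193, 2022.

[6] F.H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[7] M. Drton and T.S. Richardson. Binary models for marginal independence. *J. Royal Statistical Society B*, 70:287–309, 2008.

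[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] G.A. Kirkup. Random variables with completely independent subcollections. *J. Algebra*, 309, 2007.

[10] J. Lee and Y. Xiang. Model complexity of pseudo-independent models. In *Proc. 18th Inter. FLAIRS Conf.*, 2005.

[11] F. Matúš. Stochastic independence, algebraic independence and abstract connectedness. *Theoretical Computer Science*, 134:455–471, 1994.

[12] M. Mazumdar and T.R. Jefferson. Maximum likelihood estimates for multinomial probabilities via geometric programming. *Biometrika*, 70, 1983.

[13] T.S. Motzkin and E.G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian J. Mathematics*, 17:533–540, 1965.

[14] L.P. Vlasov. Approximative properties of sets in normed linear spaces. *Russian Mathematical Surveys*, 28(6), 1973.

[15] N.N. Vorob'ev. Consistent families of measures and their extensions. *Theory of Probability and Its Applications*, 7:147–163, 1962.

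[16] Y. Xiang, J. Lee, and N. Cercone. Towards better scoring metrics for pseudo-independent models. *Inter. J. Intelligent Systems*, 19, 2004.

[17] Y. Xiang, S.K.M. Wong, and N. Cercone. Critical remarks on single link search in learning belief networks. In *Proc. 12th Conf. on Uncertainty in Artificial Intelligence*, pages 564–571, 1996.

[18] P. Zwiernik, C. Uhler, and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *J. Royal Statistical Society B*, 79:1269–1292, 2017.
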